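# A short convergence proof for the inexact alternative DC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Thi, Huynh and Pham Dinh proposed an inexact alternative DC algorithm for minimizing a difference $f=g-h$ of partially convex functions. We give a short proof of their theorem on convergence of the whole sequence. As in that theorem, $f$ is subanalytic with closed domain, one component has a locally Lipschitz gradient, the partial subdifferentials of the other are locally Lipschitz in the frozen variable, and a strong convexity condition holds. We need only continuity of $f$ on its domain, and the tolerance may be a fixed small multiple of the squared previous step. The same argument gives rates and a Kurdyka–Łojasiewicz version. The printed statement needs two amendments, as we show by examples. The sequence must have a limit point, and when the domain is not locally a product, Fréchet criticality holds in general only relative to the product set in which the algorithm moves.

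**Keywords:** partial DC program, inexact DC algorithm, subanalytic function, Łojasiewicz inequality

**Mathematics Subject Classification.** 90C26, 90C30, 65K05

## 1 Introduction

The DC algorithm of Pham Dinh Tao and Le Thi Hoai An minimizes a difference of convex functions by linearizing the subtracted function and solving the resulting convex program [11]. Le Thi, Huynh and Pham Dinh [9] extended it to the *partial DC program*

$$(PDCP)\qquad \min\{f(x,y)=g(x,y)-h(x,y):\ (x,y)\in\mathbb R^n\times\mathbb R^m\},$$

where $g$ and $h$ are convex in each variable separately. Their method takes one DC step in $x$ and then one in $y$, each with a tolerance $\varepsilon_k$. Their main result, [9, Theorem 3.2], is the convergence of the whole sequence for subanalytic $f$. Theorems 3.3 and 3.4 of [9] add rates and a Kurdyka–Łojasiewicz version for the exact method. Our comments concern the preprint [9]; we have not compared it with the later journal paper [10].

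The proof in [9] converts approximate partial subgradients into exact ones by Ekeland's principle and assembles them by a product formula for Fréchet subdifferentials. It makes the Łojasiewicz inequality uniform by compactness, and treats the cases "$g$ smooth" and "$h$ smooth" separately. It also loses $O(\sqrt{\varepsilon_k})$ in function values, so that the admissible tolerances depend on the Łojasiewicz exponent. The recent one-block analysis [8] likewise uses Ekeland's principle, uniformization and tolerances that depend on the exponent.

In this note we use the fact that the two half-steps take place on slices crossing at $(x_{k+1},y_k)$. A bound on the mixed difference at this point turns the two partial subgradient inequalities into one quadratic minorant of $f$ or $-f$. This minorant gives both the criticality of the limit and a nearly critical point whose value differs from that of the iterate only to second order. The Łojasiewicz inequality at a single point then gives a one-step telescoping estimate, in both cases at once. Ekeland's principle, the product formula, uniformization, the series of remainders and the two-step recursion all disappear.

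Several ingredients are known. The descent estimate and the idea of adding a multiple of $\varepsilon_k$ to the objective come from [9]. The passage to a nearby, nearly critical point, and the use of the square root of a decrease to measure stationarity, appear in Drusvyatskiy, Ioffe and Lewis [7]. Auxiliary points are combined with the Kurdyka–Łojasiewicz inequality in [6] and by Xu, Li and Pong [13]. The latter work is closest in method; compare its Lemma 2.2 and condition (C2) with Lemma 3.2(ii) below. It requires a weakly convex potential, which $f$ need not be. The telescoping and rate arguments follow the method of Łojasiewicz [1, 2, 3]. We invoke none of these convergence theorems. Apart from standard convex analysis and stability properties of subanalytic sets, we cite only the Łojasiewicz inequality, which [9] also takes as given.

Section 2 contains two lemmas on partially convex functions and recalls that inequality. Section 3 presents the algorithm and proves convergence. Section 4 recovers the statements of [9] and explains the two amendments.

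## 2 Preliminaries

### 2.1 Subdifferentials and partially convex functions

We write $B(x,r)$ for an open Euclidean ball, $\mathbb B$ for the closed unit ball, $\operatorname{ri}$ for the relative interior and $\chi_S$ for the indicator function of $S$. A function $\psi$ is *$\sigma$-convex* if $\psi-\frac\sigma2\|\cdot\|^2$ is convex, and $\rho(\psi)$ is the supremum of such $\sigma\ge0$. For convex $\psi$ and $a\in\operatorname{Dom}\psi$, the relation $\xi\in\partial^\varepsilon\psi(a)$ means

$$\psi(b)\ge\psi(a)+\langle\xi,b-a\rangle-\varepsilon\quad\text{for all }b.$$

The Fréchet and Clarke subdifferentials are denoted by $\partial^F$ and $\partial^\circ$. A point is Fréchet or Clarke *critical* if the corresponding set contains $0$. We use three standard facts:

- If $z$ locally minimizes $F+\psi$ with $\psi$ differentiable, then $-\nabla\psi(z)\in\partial^FF(z)$.
- For convex functions, $\partial^F=\partial$.
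- For locally Lipschitz $f$, one has $\partial^F(-f)\subseteq\partial^\circ(-f)=-\partial^\circ f$.

A function $p:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is *partially convex* if all the functions $p(\cdot,y)$ and $p(x,\cdot)$ are convex. It has *property (L)* if each point of $\operatorname{Dom}p$ has a neighborhood $U$ and a constant $\kappa>0$ such that

$$\begin{aligned}\partial_xp(x,y)&\subseteq\partial_xp(x,y')+\kappa\|y-y'\|\mathbb B,\\ \partial_yp(x,y)&\subseteq\partial_yp(x',y)+\kappa\|x-x'\|\mathbb B.\end{aligned}\tag{1}$$

Each inclusion is required whenever the two points occurring in it lie in $U\cap\operatorname{Dom}p$.

In the next two lemmas, $p$ is partially convex, has property (L), has closed domain and is continuous on that domain. Its sections $X(y)=\operatorname{Dom}p(\cdot,y)$ and $Y(x)=\operatorname{Dom}p(x,\cdot)$ are closed and convex. Fix $(x_0,y_0)\in\operatorname{Dom}p$ and put

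$$X=X(y_0),\qquad Y=Y(x_0),\qquad S=X\times Y.$$

The first lemma is trivial when $\operatorname{Dom}p$ is a product, in which case $S=\operatorname{Dom}p$.

**Lemma 2.1** *One has $X(y)=X$ for all $y\in Y$, and $Y(x)=Y$ for all $x\in X$.*

*Proof.* We first show that

$$\operatorname{ri}X(v)\cap X(y)\ne\emptyset\ \Longrightarrow\ X(v)=X(y).\tag{2}$$

Let $u$ lie in the intersection. Applying (1) finitely many times along the compact segment $\{u\}\times[v,y]\subseteq\operatorname{Dom}p$, we see that each of $\partial_xp(u,v)$ and $\partial_xp(u,y)$ lies within a bounded distance of the other. The first is nonempty [12, Theorem 23.4], so both are nonempty and have the same recession cone.

These recession cones are the normal cones at $u$ to $X(v)$ and $X(y)$. The first is the subspace orthogonal to the affine hull of $X(v)$. Hence $X(y)$ has the same affine hull, and $u\in\operatorname{ri}X(y)$. The intersection in (2) is therefore open and closed in the connected set $\operatorname{ri}X(v)$. Taking closures gives $X(v)\subseteq X(y)$. Since $u\in\operatorname{ri}X(y)$, the reverse inclusion follows by symmetry.

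Now choose $v\in\operatorname{ri}Y$ and $u\in\operatorname{ri}X(v)$. Then $v\in\operatorname{ri}Y(x_0)\cap Y(u)$, so $Y(u)=Y$ by the analogue of (2) in the other variable. Thus $u\in X(y)$ for every $y\in Y$, and (2) shows that all these sections, including $X(y_0)$, equal $X(v)$. The second assertion is symmetric. □

**Lemma 2.2** *Suppose that (1) holds on a product $U$ of two open balls. Then, for all $(x,y),(x',y')\in S\cap U$,*

$$|p(x,y)-p(x',y)-p(x,y')+p(x',y')|\le\kappa\|x-x'\|\,\|y-y'\|.$$

*Proof.* By continuity we may assume $x,x'\in\operatorname{ri}X$. Put $e=x'-x$, $a(t)=p(x+te,y)$ and $b(t)=p(x+te,y')$. These convex functions are finite near $[0,1]$, hence Lipschitz on it. Wherever $a'(t)$ exists, it equals $\langle\xi,e\rangle$ for every $\xi$ in the nonempty set $\partial_xp(x+te,y)$, and similarly for $b$. By (1), $|a'-b'|\le\kappa\|y-y'\|\,\|e\|$ almost everywhere. Integrate over $[0,1]$. □

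### 2.2 The Łojasiewicz inequality

A function is *subanalytic* if its graph is a subanalytic set. Finite intersections and products of subanalytic sets are subanalytic, and so are projections of bounded subanalytic sets [4].

**Theorem 2.1** ([5, Theorem 3.1]) *Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on its domain. For each $\bar w\in\operatorname{Dom}F$ there are $\theta\in[0,1)$ and $L>0$ such that*

$$|F(z)-F(\bar w)|^\theta\le L\|z^*\|$$

*for all $z$ near $\bar w$ with $F(z)\neq F(\bar w)$ and all $z^*\in\partial^FF(z)$.*

In [5] this is stated at limiting critical points. Near any other point the Fréchet subgradients are bounded away from zero, so $\theta=0$ works.

## 3 The inexact alternative DC algorithm

Throughout, $g$ and $h$ are lower semicontinuous and partially convex, and $f=g-h$ takes values in $\mathbb R\cup\{+\infty\}$, with $\infty-\infty=\infty$. We assume that $\operatorname{Dom}f$ is closed, that $f$ is continuous on it, and that one of the following conditions of [9] holds.

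**(A1)** $g$ is differentiable with locally Lipschitz gradient, and $h$ has property (L).

**(A2)** $h$ is differentiable with locally Lipschitz gradient, and $g$ has property (L).

**Definition 3.1** *A point $w$ is a weak critical point of (PDCP) if the sets $\partial_xg(w)\cap\partial_xh(w)$ and $\partial_yg(w)\cap\partial_yh(w)$ are nonempty.*

This is the notion used in the proofs of [9] and in its Definition 4.1; the "$0\in$" in its Definition 3.1 is a misprint.

**Algorithm IADCA** ([9]). Start from $w_0=(x_0,y_0)\in\operatorname{Dom}f$. Given $w_k=(x_k,y_k)$ and $\varepsilon_k\ge0$:

1. Take $x_k^*\in\partial_x^{\varepsilon_k}h(x_k,y_k)$ and an $\varepsilon_k$-minimizer $x_{k+1}$ of $g(\cdot,y_k)-\langle x_k^*,\cdot\rangle$.
2. Take $y_k^*\in\partial_y^{\varepsilon_k}h(x_{k+1},y_k)$ and an $\varepsilon_k$-minimizer $y_{k+1}$ of $g(x_{k+1},\cdot)-\langle y_k^*,\cdot\rangle$.

The exact algorithm ADCA is the case $\varepsilon_k\equiv0$. With $m_k=(x_{k+1},y_k)$, one iteration reads

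$$x_k^*\in\partial_x^{\varepsilon_k}h(w_k)\cap\partial_x^{\varepsilon_k}g(m_k),\qquad y_k^*\in\partial_y^{\varepsilon_k}h(m_k)\cap\partial_y^{\varepsilon_k}g(w_{k+1}).\tag{3}$$

We write

$$w_k^*=(x_k^*,y_k^*),\qquad s_k=\|w_{k+1}-w_k\|,\qquad \delta_k=(s_k^2+\varepsilon_k)^{1/2}.$$

Put $\rho(y)=\rho(g(\cdot,y))+\rho(h(\cdot,y))$, and define $\rho(x)$ similarly. Our hypothesis on the sequence is that, for some $\rho>0$ and all large $k$,

$$\min\{\rho(x_k),\rho(y_k)\}>\rho\qquad\text{and}\qquad\varepsilon_k\le\frac{\rho}{40}\|w_k-w_{k-1}\|^2.\tag{4}$$

### 3.1 Convergence analysis

To treat both cases together, set

$$(p,q,j)=\begin{cases}(h,\ g,\ k)&\text{under (A1)},\\ (g,\ h,\ k+1)&\text{under (A2)}.\end{cases}$$

Then $q$ is smooth, $\operatorname{Dom}p=\operatorname{Dom}g=\operatorname{Dom}f$, and Lemmas 2.1 and 2.2 apply to $p$. By Lemma 2.1 and induction, all the points $w_k$ and $m_k$ lie in the closed set $S$. Define

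$$F=p-q+\chi_S.$$

Under (A1), $S$ is the whole space and $F=-f$. Under (A2), $F=f+\chi_S$, which is just $f$ when $\operatorname{Dom}f$ is a product.

**Lemma 3.1** *Under (4), the numbers $E_k=f(w_k)+9\varepsilon_k$ satisfy*

$$E_k-E_{k+1}\ge\frac{\rho}{40}s_k^2+\varepsilon_k\quad\text{for all large }k.$$

*Proof.* Let $\psi$ be $\sigma$-convex and $\xi\in\partial^\varepsilon\psi(a)$. Testing the subgradient inequality at $(a+b)/2$ gives

$$\psi(b)\ge\psi(a)+\langle\xi,b-a\rangle+\frac\sigma4\|b-a\|^2-2\varepsilon.$$

Apply this to the four inclusions in (3), taking for $b$ the other endpoint of the half-step, and add. The linear terms and the values at $m_k$ cancel, leaving

$$f(w_k)-f(w_{k+1})\ge\frac\rho4s_k^2-8\varepsilon_k.$$

Now use $9\varepsilon_{k+1}\le\frac{9\rho}{40}s_k^2$. □

The next lemma is the main step.

**Lemma 3.2** *Let $\bar w=(\bar x,\bar y)\in S$. There are $r>0$ and $C\ge1$ such that the following hold whenever $\|w_k-\bar w\|<r$ and $2\delta_k<r$.*

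*(i) For every $z$ with $t:=\|z-w_j\|\le r$,*

$$F(z)\ge F(w_j)-Ct(t+\delta_k)-2\varepsilon_k.\tag{5}$$

*(ii) There are $z_k\in S$ and $z_k^*\in\partial^FF(z_k)$ with*

$$\|z_k-w_j\|\le2\delta_k,\qquad\|z_k^*\|\le8C\delta_k,\qquad|f(z_k)-f(w_j)|\le8C\delta_k^2.$$

*Proof.* Choose $r$ and $\kappa$ so that (1) holds and $\nabla q$ is $\kappa$-Lipschitz on $B(\bar x,3r)\times B(\bar y,3r)$. All points used below lie in this set.

(i) We may assume $z=(x,y)\in S$. In either case, adding the two inequalities for $p$ contained in (3) gives

$$p(x,y_k)+p(x_{k+1},y)-p(m_k)\ge p(w_j)+\langle w_k^*,z-w_j\rangle-2\varepsilon_k.$$

By Lemma 2.2, the left side is at most $p(z)+\kappa\|x-x_{k+1}\|\,\|y-y_k\|$. One of these two norms is at most $t$, and the other is at most $t+\delta_k$. Hence

$$p(z)\ge p(w_j)+\langle w_k^*,z-w_j\rangle-\kappa t(t+\delta_k)-2\varepsilon_k.\tag{6}$$

By (3), we also have $x_k^*\in\partial_x^{\varepsilon_k}q(a)$ at a point $a$ with $\|a-w_j\|\le\delta_k$. For a unit vector $e$ and $0<\tau<r$,

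$$\tau\langle x_k^*,e\rangle\le q(a+(\tau e,0))-q(a)+\varepsilon_k\le\tau\langle\nabla_xq(a),e\rangle+\frac\kappa2\tau^2+\delta_k^2.$$

Take $\tau=\delta_k$, or let $\tau\downarrow0$ if $\delta_k=0$. This gives $\|x_k^*-\nabla_xq(a)\|\le(\frac\kappa2+1)\delta_k$. The same argument applies to $y_k^*$, so $\|w_k^*-\nabla q(w_j)\|\le(3\kappa+2)\delta_k$. Therefore

$$q(z)\le q(w_j)+\langle w_k^*,z-w_j\rangle+(3\kappa+2)\,t(t+\delta_k).$$

Subtracting this from (6) proves (5) with $C=4\kappa+2$.

(ii) Let $z_k$ minimize the lower semicontinuous function $F+2C\|\cdot-w_j\|^2$ on the closed ball of radius $r$ about $w_j$. Put $t=\|z_k-w_j\|$. Comparison with $w_j$ and (5) give

$$2Ct^2\le F(w_j)-F(z_k)\le Ct(t+\delta_k)+2\delta_k^2.$$

Thus $t^2\le t\delta_k+2\delta_k^2$, so $t\le2\delta_k<r$, and the bound on the values follows. Since $z_k$ is interior to the ball, $z_k^*=4C(w_j-z_k)$ belongs to $\partial^FF(z_k)$. □

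We say that *(KL) holds at* $\bar w\in S$ if there is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\infty)$, such that

$$\varphi'\big(f(z)-f(\bar w)\big)\,\|z^*\|\ge1\tag{KL}$$

for all $z\in S$ near $\bar w$ with $f(z)>f(\bar w)$ and all $z^*\in\partial^FF(z)$. It holds *with exponent* $\theta\in[0,1)$ if $\varphi(t)$ can be taken to be a multiple of $t^{1-\theta}$.

If $f$ is subanalytic, then (KL) holds with some exponent at every point of $S$. Indeed, $\operatorname{Dom}f$ is locally the projection of a bounded part of the graph of $f$, so it is subanalytic. Hence $X$, $Y$, $S$ and $F$ are subanalytic, and Theorem 2.1 applies to $F$.

**Theorem 3.1** *Suppose that $\operatorname{Dom}f$ is closed, $f$ is continuous on it, and (A1) or (A2) holds. Let $\{w_k\}$ be generated by IADCA, satisfy (4), and have a limit point $\bar w$. Suppose that $f$ is subanalytic or, more generally, that (KL) holds at $\bar w$. Then*

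$$\sum_k\|w_{k+1}-w_k\|<\infty,\qquad w_k\to\bar w,$$

*and $\bar w$ is a weak critical point of (PDCP). Under (A1), $\bar w$ is a Clarke critical point of $f$. Under (A2), it is a Fréchet critical point of $f+\chi_S$, and of $f$ itself if $\operatorname{Dom}f$ is a product near $\bar w$.*

*Proof.* Normalize $f(\bar w)=0$, and consider only large $k$. By Lemma 3.1, $E_k$ is nonincreasing, and $d_k=(E_k-E_{k+1})^{1/2}$ satisfies $\delta_k=O(d_k)$. Since $E_k\ge f(w_k)$ and $f(w_k)\to0$ along a subsequence, $E_k$ converges. Hence $d_k$, $\delta_k$ and $\varepsilon_k$ tend to $0$, and $E_k\downarrow0$.

Put $\Phi(t)=\sqrt t+\varphi(t/2)$. Fix $\eta>0$ so small that, for large $k$ with $\|w_k-\bar w\|<\eta$, Lemma 3.2 applies and $z_k$ lies in the neighborhood where (KL) holds. For these $k$ we have $E_k\le f(w_j)+9\varepsilon_j+d_k^2$, and $\varepsilon_j=O(\delta_k^2)$ by (4). Lemma 3.2(ii) therefore gives a constant $K$, independent of $k$, with

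$$E_k\le f(z_k)+Kd_k^2,\qquad\|z_k^*\|\le Kd_k.$$

Suppose that $E_k>0$. If $f(z_k)\ge E_k/2$, then (KL) and the monotonicity of $\varphi'$ give $\varphi'(E_k/2)\,Kd_k\ge1$. Otherwise $E_k\le2Kd_k^2$. In both cases

$$\Phi'(E_k)\,d_k\ge c\tag{7}$$

for a constant $c>0$. By concavity, $\Phi(E_k)-\Phi(E_{k+1})\ge\Phi'(E_k)d_k^2\ge cd_k$. Consequently there is a constant $M$ with

$$s_k\le M\big(\Phi(E_k)-\Phi(E_{k+1})\big).\tag{8}$$

This also holds if $E_k=0$, because then $d_k=s_k=0$.

Let $V_k=\|w_k-\bar w\|+M\Phi(E_k)$. By (8), $V_k<\eta$ implies $V_{k+1}\le V_k$. Since $\liminf V_k=0$, it follows that $V_k\to0$. Thus $w_k\to\bar w$, inequality (8) holds for all large $k$, and

$$\|w_k-\bar w\|\le\sum_{i\ge k}s_i\le M\Phi(E_k).\tag{9}$$

Finally, let $k\to\infty$ in (5) to obtain

$$F(z)\ge F(\bar w)-C\|z-\bar w\|^2\quad\text{for all }z\in B(\bar w,r).\tag{10}$$

By Lemma 2.1, $F(\cdot,\bar y)=p(\cdot,\bar y)-q(\cdot,\bar y)$ on $\mathbb R^n$. So (10) gives $\nabla_xq(\bar w)\in\partial_xp(\bar w)$, and likewise in $y$. This is weak criticality.

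Inequality (10) also gives $0\in\partial^FF(\bar w)$. Under (A1), $h$ is locally bounded and partially convex, hence locally Lipschitz. Then $0\in\partial^F(-f)(\bar w)\subseteq-\partial^\circ f(\bar w)$. Under (A2), $F=f+\chi_S$. If $\operatorname{Dom}f$ is a product near $\bar w$, it coincides there with $X(\bar y)\times Y(\bar x)=S$, so $F=f$ near $\bar w$. □

### 3.2 Convergence rates

**Theorem 3.2** *In the setting of Theorem 3.1, suppose that (KL) holds at $\bar w$ with exponent $\theta$.*

*(i) If $\theta>1/2$, then $\|w_k-\bar w\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*(ii) If $\theta\le1/2$, then $\|w_k-\bar w\|=O(\lambda^k)$ for some $\lambda\in(0,1)$.*

*(iii) For ADCA with $\theta>0$, one has $\sum_{i>k}s_i=O\big(s_k+s_k^{(1-\theta)/\theta}\big)$.*

*(iv) For ADCA with $\theta=0$, the sequence is eventually constant.*

*Proof.* If $E_k=0$ for some large $k$, the sequence is constant from then on. So assume $E_k>0$, and put $\mu=\max\{\theta,1/2\}$. By (7) and (9), for some $a\in(0,1)$ and all large $k$,

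$$E_k-E_{k+1}\ge aE_k^{2\mu},\qquad\sum_{i\ge k}s_i=O(E_k^{1-\mu}).\tag{11}$$

If $\mu=1/2$, then $E_{k+1}\le(1-a)E_k$, which gives (ii). If $\mu>1/2$, convexity of $t\mapsto t^{1-2\mu}$ gives $E_{k+1}^{1-2\mu}-E_k^{1-2\mu}\ge(2\mu-1)a$. Hence $E_k=O(k^{-1/(2\mu-1)})$, which gives (i).

For (iii) we have $\delta_k=s_k$. Lemma 3.2(ii) and (KL) show that $\max\{f(z_k),0\}=O(s_k^{1/\theta})$. Since $E_{k+1}\le f(w_j)\le f(z_k)+8Cs_k^2$, we get $E_{k+1}=O(s_k^{1/\mu})$. Insert this in (11).

For (iv), repeat the minimization in Lemma 3.2(ii) with any $N\ge2C$ in place of $2C$. Since $\varepsilon_k=0$, we obtain $Nt^2\le Ct(t+s_k)$, so $t\le2Cs_k/N$. At the minimizer $z$, the function $F$ thus has a Fréchet subgradient of norm $2Nt\le4Cs_k$. As $f(w_j)=E_j>0$, we have $f(z)>0$ for large $N$. Then (KL) with $\theta=0$ bounds $s_k$ away from zero, a contradiction. □

## 4 Comparison with the original statement

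Theorem 3.2 of [9] assumes (A1) or (A2), and that $f$ is subanalytic and locally Lipschitz on its closed domain. It also assumes that, for some positive tolerances $r_k$, the set $C(w_0,\{r_k\})$ of limit points of all IADCA sequences from $w_0$ with those tolerances is bounded. It asserts that there are $\beta_k>0$ such that every sequence with

$$\liminf_k\min\{\rho(x_k),\rho(y_k)\}>\rho>0,\qquad\varepsilon_k\le\min\{r_k,\beta_k\|w_k-w_{k-1}\|^2\}\tag{12}$$

converges to a weak critical point, which is Clarke critical under (A1) and Fréchet critical under (A2).

For **any** positive sequence $\beta_k\to0$, condition (12) implies (4). Theorem 3.1 therefore proves this statement with two amendments. We require a limit point, and for Fréchet criticality of $f$ itself we require the domain to be a product near the limit. The printed statement is false if either amendment is dropped.

**Example 4.1** (A limit point must be assumed.) On $\mathbb R\times\mathbb R$, take

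$$g=\tfrac12(x^2+y^2),\qquad h=\tfrac12x^2+|x|,\qquad w_0=0,\qquad r_k=\tfrac1{32}.$$

Then (A1) holds, and every IADCA sequence with these tolerances has $|y_k|\le\frac14$ and $|x_{k+1}-x_k^*|\le\frac14$. If $x_k\ge1$, testing the subgradient inequality for $h$ at $x_k-\frac14$ gives $x_k^*\ge x_k+\frac34$, so $x_{k+1}\ge x_k+\frac12$. The case $x_k\le-1$ is symmetric. Hence $C(w_0,\{r_k\})\subseteq[-1,1]^2$. Yet $w_k=(k,0)$ is a divergent exact sequence that satisfies (12) for every choice of $\beta_k$.

The proof in [9] uses the hypothesis on $C(w_0,\{r_k\})$ to assert that $\{w_k\}$ is bounded. Our assumption is weaker than boundedness, and it is necessary for convergence.

**Example 4.2** (Fréchet criticality needs a condition on the domain.) Take

$$g=x^2+y^2+x+\chi_{\{x=y\}},\qquad h=0,\qquad w_0=0.$$

Every section of the domain is a single point, so (1) holds trivially and every IADCA sequence is constant. All the hypotheses of [9, Theorem 3.2] hold with (A2). But $f(t,t)=2t^2+t$, so $0\notin\partial^Ff(0,0)$. The product formula [9, (15)] fails here.

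The domain is a product when $f$ is finite-valued. It is also a product in the model case $g=g_1(x)+g_2(y)+Q(x,y)$ of [9], with $Q$ smooth, and in the feasibility and factorization problems worked out there. The second amendment changes nothing in these cases.

**Remark 4.1** With $\varepsilon_k\equiv0$, our two theorems give Theorems 3.3 and 3.4 of [9], subject to the same proviso on Fréchet criticality. The exponent and the Kurdyka–Łojasiewicz inequality are understood here for subgradients of $F$. On a product domain these are subgradients of $-f$ under (A1) and of $f$ under (A2), which is how the proofs in [9] use those hypotheses.
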